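# On the Optimal Depth of GNNs for Solving Linear SDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural networks (GNNs) are used as fast surrogates for solvers of semidefinite programs (SDPs). Qian and Morris showed that a second-order architecture, with cubic cost per layer, separates the entries of an optimal solution once its coloring is stable. This leaves open how many layers are needed, whether the cubic cost is necessary, and whether one set of weights can serve all instance sizes. We answer these questions. For normalized SDPs with an $n\times n$ variable, $\Theta(\varepsilon^{-1}\log n)$ layers are necessary and sufficient to bring the objective gap and the total constraint residual below an $\varepsilon$ fraction of the total coefficient mass. The optimal depth is attained by an ordinary message-passing network with random node features and width $O(\varepsilon^{-4}\log^2 n)$, on a graph whose size is linear in the input. A deterministic second-order network attains it too. Both networks have explicit weights and an error bound valid at every size. The lower bound holds for both classes at any width, and already for linear programs. For max-cut, $\Theta(\log n)$ message-passing layers are necessary and sufficient to match the Goemans–Williamson ratio.

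## 1 Introduction

*Semidefinite programs* (SDPs) generalize linear programs (LPs) and underlie many approximation algorithms, beginning with that of Goemans and Williamson (1995) for max-cut. They are expensive to solve. *Learning to optimize* (L2O) aims to replace or warm-start a solver with a shallow *graph neural network* (GNN) that reads the instance as a graph.

Qian and Morris (2026) studied which GNNs can do this for linear SDPs. Message passing between variables and constraints fails. A refinement of index pairs, called VC-2-FWL, succeeds in the following sense: entries with the same stable color are equal in the minimum-norm optimal solution.

This criterion does not bound the resources that a network needs. A layer costs $\Theta(n^3)$ operations even on sparse instances, and the weights may depend on the instance size; Qian and Morris list both points as limitations. Moreover, the general bound on the number of rounds until stabilization is $n^2+m$, where $m$ counts the constraints, while their experiments mostly use six to ten layers.

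**Present work** We determine how the depth of a GNN must grow with the size of an SDP and with the accuracy. Our contributions are as follows.

1. **Logarithmic depth at near-linear cost** For each $T$, we construct one message-passing network with random features and $4T+2$ layers. Its expected error is $O(T^{-1}\log n)$ on every normalized SDP of every size $n\ge2$. It uses no dense matrices and no global pooling (Theorem 2.4).
2. **Deterministic networks** A second-order network on ordered pairs achieves the same rate. The symmetric architecture of Qian and Morris achieves it at constant width, with an extra factor $\log T$ in depth (Theorem 2.4 and Proposition 2.5).
3. **A matching lower bound** All these architectures need $\Omega(\varepsilon^{-1}\log n)$ layers for error $\varepsilon\ge n^{-1/2}$, whatever their width and update functions (Theorem 2.6).

*Since the hard instances are LPs, the semidefinite constraint increases the optimal depth by at most a constant factor.*

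### 1.1 Related work

**GNNs for convex optimization** Chen et al. (2023) show that GNNs can represent LP solutions, and Qian et al. (2024) simulate interior-point methods. Li et al. (2024) obtain polylogarithmic depth for packing and covering LPs. The closest result for SDPs is due to Yau et al. (2024). They solve the relaxation of a constraint satisfaction problem of size $\Phi$ with $O(\varepsilon^{-4}\Phi^4)$ layers of width $\Phi$. They bound each residual, whereas we bound the sum. For max-cut, our output is exactly feasible. Random node features are known to increase expressivity (Sato et al., 2021; Abboud et al., 2021).

**First-order SDP solvers** Matrix multiplicative weights and its sketched variants use a logarithmic number of iterations (Arora and Kale, 2007; Baes et al., 2013; Carmon et al., 2019). For the total residual, Jambulapati and Tian (2023) reach the accelerated rate $\widetilde O(1/\varepsilon)$, building on Sherman (2017). Each iteration of these methods applies a matrix exponential, which takes an inner loop of sparse multiplications. Unrolling the accelerated method with the usual polynomial approximation gives depth of order $\varepsilon^{-3/2}\log^2n$ and requires global normalization. Our solver has no inner loop.

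We borrow several tools.

- The regularizer for the multipliers is the area-convex one of Sherman and of Jambulapati and Tian. We combine it with optimistic prediction (Rakhlin and Sridharan, 2013).
- The primal step is an extragradient step (Korpelevich, 1976) on a matrix factor (Burer and Monteiro, 2003).
- We compare a product of matrices with their sum by the interpolation argument of Sutter et al. (2017), on a half-disk as in Garg et al. (2018).
- Reserving a separate sketch for each iteration is *sketch switching* (Ben-Eliezer et al., 2020).

Varying the step size of a factor update also helps in online PCA, where a random real step gives nearly optimal regret (arXiv:2612.21107). Our setting needs a different kind of inequality. It must hold for adaptively chosen matrices at a constant step size, and it must control the movement of the iterates.

**Locality** Comparing trees with graphs of high girth is a classical method (Linial, 1992), recently applied to GNNs by Le and Weber (2026). Kuhn et al. (2016) solve packing LPs in logarithmically many distributed rounds using unbounded messages. Fan and Montanari (2017) study constant-radius algorithms for an SDP on random graphs.

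### 1.2 Background

We write $\|\cdot\|$ for the operator norm, $\log_+x=\max\{0,\log x\}$, and $\|V\|_B^2=\operatorname{Tr}(V^*BV)$. Logarithms are natural unless a base is shown. The imaginary unit is $\mathrm i$.

**SDP** An instance of size $n$ is
$$\mathsf{OPT}=\min_{X\succeq0}\ \langle C,X\rangle\quad\text{s.t.}\quad \langle A_k,X\rangle=b_k\ \text{ or }\ \langle A_k,X\rangle\le b_k,\qquad k\in[m],$$
with real symmetric $n\times n$ matrices. Let $Y_k=[-1,1]$ for an equality and $Y_k=[0,1]$ for an inequality. The total residual and the penalized objective are
$$\operatorname{res}(X)=\sum_{k=1}^m\max_{y\in Y_k}y\,(\langle A_k,X\rangle-b_k),\qquad f(X)=\langle C,X\rangle+\operatorname{res}(X).$$

Put $A_0=C$. Let $B_k$ be the diagonal matrix of absolute row sums of $A_k$, and let $D=\sum_{k=0}^mB_k$. Thus $\operatorname{Tr}D$ is the sum of the absolute values of all matrix coefficients. We discard empty constraints and unused indices, so $D\succ0$. By Cauchy–Schwarz, real matrices $P,Q$ satisfy
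$$|\operatorname{Tr}(P^\top A_kQ)|\le\|P\|_{B_k}\|Q\|_{B_k},\qquad\text{and so}\qquad \pm A_k\preceq B_k.\tag{1}$$

The *error* of $X\succeq0$ is
$$\operatorname{err}(X)=\frac{f(X)-\mathsf{OPT}}{\operatorname{Tr}D}.$$
An additive error is meaningful only at a fixed scale. We call an instance *normalized* if

- **(N1)** some optimal solution has $\operatorname{Tr}X^*\le n$ and $\langle D,X^*\rangle\le\operatorname{Tr}D$, and
- **(N2)** $\langle C,X\rangle+\frac12\operatorname{res}(X)\ge\mathsf{OPT}$ for all $X\succeq0$.

Condition (N1) holds when the diagonal of $X^*$ is at most one, as in the relaxations of max-cut, max 2-SAT and vertex cover. Condition (N2) holds when there are optimal Lagrange multipliers in $[-\frac12,\frac12]$. Hence every SDP with a primal-dual optimal pair and no duality gap can be normalized by scaling $C$ and then $b$. Under (N2), $\operatorname{err}(X)\le\varepsilon$ implies
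$$|\langle C,X\rangle-\mathsf{OPT}|\le\varepsilon\operatorname{Tr}D,\qquad\operatorname{res}(X)\le2\varepsilon\operatorname{Tr}D.$$

**Pair networks** A *pair network* has a state $h_{ij}$ for each $(i,j)\in[n]^2$, initialized from $(C_{ij},\mathbb I_{i=j})$. It also has a state $h_k$ for each constraint, initialized from $b_k$ and the constraint type. A layer updates each state from its old value and the following multisets:
$$h_{ij}:\ \{\!\{(h_{uj},h_{iu}):u\in[n]\}\!\},\ \{\!\{(A_{k,ij},h_k):A_{k,ij}\ne0\}\!\};\qquad h_k:\ \{\!\{(A_{k,ij},h_{ij}):A_{k,ij}\ne0\}\!\}.$$
The prediction is read off entrywise. If necessary, it is projected onto the positive semidefinite (PSD) cone. This is the usual ordered 2-FWL aggregation with constraint nodes added. Making the pairs $(h_{uj},h_{iu})$ unordered gives a *symmetric pair network*, which is the VC-2-FWL architecture of Qian and Morris.

**MPNNs** A *message-passing neural network* (MPNN) updates each node from its state and the multiset of edge labels and states of its neighbors. The *width* of a network is the largest dimension of a state or message. We call a network *elementary* if it aggregates by sums and its remaining operations are arithmetic, maxima and square roots. Our constructions are elementary. Our lower bounds allow arbitrary measurable functions.

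## 2 Solving SDP instances in optimal depth

### 2.1 From pairs to indices

A PSD matrix is the Gram matrix of $n$ vectors. We therefore add a node for each of these vectors and drop all unused entries. The *sparse graph* of an instance has three kinds of nodes:

- an *index node* for each $i\in[n]$;
- a *variable node* $(i,j)$ whenever $i=j$ or $A_{k,ij}\ne0$ for some $k\ge0$;
- a *constraint node* for each $k\in[m]$.

Variable $(i,j)$ is joined to index $i$ by a row edge and to index $j$ by a column edge. It is joined to constraint $k$ by an edge of weight $A_{k,ij}$ if that weight is nonzero. Variable and constraint nodes are initialized as above. Index nodes receive i.i.d. random features.

A *sparse network* is an MPNN on this graph. It outputs a vector $q_i$ at each index node, and its prediction is $\widehat X_{ij}=\langle q_i,q_j\rangle$. The prediction is PSD by construction. Our main result is the following.

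**Theorem 2.1.** *Let $n^{-1/2}\le\varepsilon\le1/64$. Both for sparse networks and for pair networks, the least depth at which one network achieves $\mathbb E\operatorname{err}(\widehat X)\le\varepsilon$ on all normalized instances of size at most $n$ is*
$$\Theta(\varepsilon^{-1}\log n).$$
*This depth is attained by an elementary sparse network of width $O(\varepsilon^{-4}\log^2n)$ and by a deterministic elementary pair network of width $O(\varepsilon^{-1}\log n)$.*

All implied constants are absolute. In particular, they do not depend on the number of constraints or on node degrees. The theorem follows from Theorems 2.4 and 2.6 below. Proofs are in Appendix C.

### 2.2 A solver without an inner loop

Fix a number of iterations $T$ and a tolerance $\gamma\in[0,\frac12]$. In iteration $t$, the constraints produce a symmetric matrix $G^t$. A *primal rule* then produces a real matrix $W^t$ with $n$ rows, as a function of $D,G^1,\dots,G^t$. The iterate is $X^t=W^t(W^t)^\top$. The constraints see only a PSD estimate $\widehat X^t$ of it, with $\widehat X^0=X^0$.

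**Multipliers** Define
$$\hat r_k^t=\langle A_k,\widehat X^t\rangle-b_k,\qquad\hat w_k^t=\langle B_k,\widehat X^t+I\rangle>0.$$
For $t\ge1$, let
$$y_k^t=\operatorname{clip}_{Y_k}\!\left(\frac{\hat r_k^{t-1}+\sum_{a=1}^{t-1}\hat r_k^a}{\hat w_k^{t-1}}\right),\tag{2}$$
and put $y^0=y^1$. The matrix passed to the primal rule is
$$G^t=C+\sum_{k=1}^m y_k^tA_k+\frac12\sum_{k=1}^m\big((y_k^t)^2-(y_k^{t-1})^2\big)B_k+\gamma D.\tag{3}$$
By (1), $\pm G^t\preceq2D$. The output is $\widehat X=\frac1T\sum_{t=1}^T\widehat X^t$.

We need one property of the primal rule and one of the estimates. The rule is *$R$-stable against* $Z\succeq0$ if every symmetric sequence with $\pm G^t\preceq2D$ satisfies
$$\sum_{t=1}^T\langle G^t,X^t-Z\rangle+28\sum_{t=1}^T\|W^t-W^{t-1}\|_D^2+\langle D,X^T+Z\rangle\le R.\tag{4}$$
The estimates are *$\gamma$-accurate* if, for all fixed symmetric $A,B$ with $\pm A\preceq B$,
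$$\mathbb E\,|\langle A,\widehat X^t-X^t\rangle|\le\tfrac\gamma6\,\mathbb E\langle B,X^t\rangle.\tag{5}$$

**Proposition 2.2.** *If the primal rule is $R$-stable against $Z$ and the estimates are $\gamma$-accurate, then*
$$\mathbb Ef(\widehat X)\le f(Z)+\frac{R+\operatorname{Tr}D}{T}+\gamma\langle D,Z\rangle.$$

**Primal rule** We must obtain (4) with a constant number of successive sparse multiplications per iteration. Updating a factor produces an ordered product of matrices, whereas (4) involves their sum. The two can behave very differently because the $G^t$ do not commute. We therefore run several channels in parallel, with step sizes on a circular arc in the complex plane. The product is analytic in the step size, and its derivative at zero is the sum. Its values on the arc control this derivative.

Let $v$ be uniform on $[-1,1]$. Let $x_0,\dots,x_T\in(0,1)$ and $\mu_0,\dots,\mu_T>0$ be the nodes and weights of the Gauss quadrature for the law of $\sqrt{1-v^2}$. This quadrature is exact up to degree $2T+1$. Set
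$$\eta=\tfrac1{112},\qquad z_p=x_p+\mathrm i\sqrt{1-x_p^2},\qquad\nu_p=\tfrac4\pi\mu_px_p.$$
Then $\sum_p\mu_p=\sum_p\nu_p=1$. Starting from $U_p^0=V_p^0=I$, update
$$U_p^t=V_p^{t-1}-\eta z_pD^{-1}G^tV_p^{t-1},\qquad V_p^t=V_p^{t-1}-\eta z_pD^{-1}G^tU_p^t.\tag{6}$$
Let $W^t$ consist of the real and imaginary parts of all $\sqrt{\nu_p}\,U_p^t$, placed side by side. Thus $X^t=\sum_p\nu_p\operatorname{Re}(U_p^t(U_p^t)^*)$ and $X^0=I$.

**Proposition 2.3.** *The rule (6) is $R$-stable against every $Z\succeq0$, with $R=72\,(\operatorname{Tr}D+\langle D,Z\rangle\log_+\|Z\|)$.*

### 2.3 Neural architectures

A pair network can store the matrices in (6) and use $\widehat X^t=X^t$. A sparse network stores sketches instead. Its random features are the rows of independent matrices $\Omega_1,\dots,\Omega_T$, each uniform on $\{\pm1\}^{n\times s}$. It carries all products $V_p^t\Omega_a$ forward, and uses $\Omega_t$ only for the estimate
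$$\widehat X^t=\frac1s\sum_p\nu_p\operatorname{Re}\big(U_p^t\Omega_t\Omega_t^\top(U_p^t)^*\big).\tag{7}$$
This keeps $U_p^t$ independent of the sketch that measures it.

**Theorem 2.4.** *For all $T\ge1$ and $s\ge324$, there is an elementary sparse network with $4T+2$ layers and width $O(T^2s)$ with the following property. On every instance of every size, and for every $Z\succeq0$,*
$$\mathbb Ef(\widehat X)\le f(Z)+\frac{73}{T}\big(\operatorname{Tr}D+\langle D,Z\rangle\log_+\|Z\|\big)+\frac9{\sqrt s}\langle D,Z\rangle.\tag{8}$$
*There is also a deterministic elementary pair network with $O(T)$ layers and width $O(T)$ that satisfies (8) without the last term.*

On a normalized instance, take $Z=X^*$. Since $\|X^*\|\le n$, the expected error is at most $73(1+\log n)/T+9/\sqrt s$. The choices $T=\lceil146(1+\log n)/\varepsilon\rceil$ and $s=\lceil324/\varepsilon^2\rceil$ give the upper bounds of Theorem 2.1, in fact for all $\varepsilon\in(0,1)$. The sparse network then performs $O(\varepsilon^{-5}\log^3n)$ operations per nonzero coefficient.

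The size $n$ does not appear in (8). Hence a fixed depth suffices for all sizes on any normalized family that has near-optimal solutions of bounded operator norm.

The factors in (6) are not symmetric. For symmetric pair networks we use a different primal rule, based on repeated squaring.

**Proposition 2.5.** *For every $T\ge2$, there is an elementary symmetric pair network of constant width with $O(T\log T)$ layers whose error is $O(T^{-1}\log(2n))$ on every normalized instance of every size $n$.*

### 2.4 A matching lower bound

The hard instance consists of a small graph of high girth and a large tree. Its optimal solution is supported on the small graph. A shallow network cannot tell this graph from the center of the tree, and mass placed on the tree is costly.

**Theorem 2.6.** *Let $8/n\le\varepsilon\le1/64$. There is a normalized instance of size at most $n$, with diagonal coefficient matrices, on which every sparse network and every pair network with at most*
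$$\Big\lfloor\frac1{64\varepsilon}\Big\rfloor\cdot\Big\lfloor\frac{\log_2(\varepsilon n)}3\Big\rfloor$$
*layers has $\mathbb E\operatorname{err}(\widehat X)>\varepsilon$.*

For $\varepsilon\ge n^{-1/2}$, this is the lower bound of Theorem 2.1.

### 2.5 Application to max-cut

Given edge weights $\omega_{ij}\ge0$, the *SDP value* of unit vectors $u_i$ is $\frac12\sum_{\{i,j\}\in E}\omega_{ij}(1-\langle u_i,u_j\rangle)$.

**Corollary 2.7.** *For $0<\varepsilon<1$, there is a sparse network with $O(\varepsilon^{-1}\log n)$ layers and width $O(\varepsilon^{-4}\log^2n)$ that, on every weighted graph with at most $n$ vertices, outputs unit vectors whose expected SDP value is at least $1-\varepsilon$ times the optimum. With hyperplane rounding, $O(\log n)$ layers give a $0.878$-approximation of max-cut in expectation.*

*Conversely, there is a constant $c>0$ such that, for infinitely many $n$, no sparse network with at most $c\log n$ layers guarantees a ratio of $0.873$, either for the SDP value or for the rounded cut.*

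## 3 Conclusion

We determined, up to a constant factor, the depth at which sparse networks and pair networks solve normalized linear SDPs. The upper bound comes from a solver whose iterations each take four message-passing layers, and it holds for fixed weights across all sizes. The lower bound shows that neither extra width nor aggregation over pairs can improve the rate. *With random node features, ordinary message passing solves SDPs in optimal depth and at near-linear cost.*

## A Limitations and future directions

Our results concern representation. We do not show that training finds the weights, and the constants are far from practical. The operations used in Theorem 2.4 are continuous, so multilayer perceptrons can approximate them on compact sets of instances. The guarantee across all sizes assumes that they are exact.

We bound the objective gap and the total residual, and make no claim about the distance to a particular optimal solution. The total work of the sparse network has a worse dependence on $\varepsilon$ than that of the best sequential solvers. The lower bound does not cover higher-order networks whose tuples may contain constraint nodes.

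Three questions remain open. Can the factor $\log T$ in Proposition 2.5 be removed? Can the optimal depth be reached at a width independent of $n$? Can pair networks solve the max-cut SDP to a fixed accuracy with $(\log\log n)^{O(1)}$ layers?

## B More background

Let $\beta(u)=\frac\pi4\operatorname{sech}^2(\pi u/2)$. If $u$ has density $\beta$, then $\tanh(\pi u/2)$ is uniform on $[-1,1]$.

**Lemma B.1.** *Let $g$ be holomorphic on a neighborhood of the strip $0\le\operatorname{Re}\zeta\le1$ and bounded on the strip. Suppose that $g(0)=1$ and $|g(\mathrm iu)|\le1$ for all real $u$. Then*
$$2\operatorname{Re}g'(0)\le\log\int_{\mathbb R}|g(1+\mathrm iu)|^2\beta(u)\,du.$$

*Proof.* For $0<\theta<1$, consider the probability density
$$\beta_\theta(u)=\frac{\sin\pi\theta}{2\theta(\cosh\pi u+\cos\pi\theta)}.$$
Hirschman's inequality (Hirschman, 1952; see also Sutter et al., 2017) states that
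$$\log|g(\theta)|\le(1-\theta)\int\beta_{1-\theta}(u)\log|g(\mathrm iu)|\,du+\theta\int\beta_\theta(u)\log|g(1+\mathrm iu)|\,du.$$
The first term is nonpositive. Jensen's inequality therefore gives $\frac2\theta\log|g(\theta)|\le\log\int\beta_\theta(u)|g(1+\mathrm iu)|^2du$. Let $\theta\to0$ and use dominated convergence. ∎

We also use two families of graphs.

- For every $r\ge3$, there is a 3-regular graph of girth at least $r$ with at most $2^{r+1}$ vertices (Erdős and Sachs, 1963).
- For infinitely many $n$, there is a 6-regular graph on $n$ vertices with girth $\Omega(\log n)$ and least adjacency eigenvalue at least $-2\sqrt5$. These are the non-bipartite graphs of Lubotzky et al. (1988).

## C Omitted proofs

Throughout, $M=\sum_{t=1}^T\|W^t-W^{t-1}\|_D^2$.

### C.1 Proof for the multiplier update

Fix a constraint $k$, drop its index, and write time as a subscript. Let
$$r_t=\langle A,X^t\rangle-b,\qquad w_t=\langle B,X^t+I\rangle,\qquad\delta_t=\|W^t-W^{t-1}\|_B,\qquad e_t=|\hat r_t-r_t|+|\hat w_t-w_t|.$$

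**Lemma C.1.** *For every $y\in Y$ and every realization of the estimates,*
$$y\sum_{t=1}^T\hat r_t\le\sum_{t=1}^T\Big[r_ty_t+\tfrac12w_t(y_t^2-y_{t-1}^2)+28\delta_t^2+3e_t\Big]+\tfrac12w_T.$$

*Proof.* Put $y_{T+1}=y$, $\Delta_t=y_t-y_{t-1}$ and $\sigma_t=\sum_{a=1}^t\hat r_a$. Note that $\Delta_1=0$.

**1. Telescoping.** By (2), $y_t$ maximizes the function $x\mapsto(\sigma_{t-1}+\hat r_{t-1})x-\frac12\hat w_{t-1}x^2$ over $Y$. Strong concavity gives, for $1\le t\le T$,
$$(\sigma_{t-1}+\hat r_{t-1})\Delta_{t+1}-\tfrac12\hat w_{t-1}(y_{t+1}^2-y_t^2)\le-\tfrac12\hat w_{t-1}\Delta_{t+1}^2.$$
Let $E_t=\sigma_ty_{t+1}-\frac12\hat w_t(y_{t+1}^2-y_t^2)$. Substituting the last inequality shows that $E_t-E_{t-1}\le\Gamma_t(\hat r,\hat w)$, where
$$\begin{aligned}\Gamma_t(r,w)={}&r_ty_t+\tfrac12w_t(y_t^2-y_{t-1}^2)\\&+(r_t-r_{t-1})\Delta_{t+1}-\tfrac12(w_t-w_{t-1})(y_{t+1}^2-y_{t-1}^2)-\tfrac12w_{t-1}\Delta_{t+1}^2.\end{aligned}\tag{9}$$
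Since $E_0=0$ and $E_T\ge\sigma_Ty-\frac12\hat w_T$, we get
$$\sigma_Ty\le\tfrac12\hat w_T+\sum_{t=1}^T\Gamma_t(\hat r,\hat w).$$

**2. Removing the estimates.** Hold the $y_t$ fixed. The right side is then linear in $(\hat r,\hat w)$. For $1\le t<T$, the coefficient of $\hat r_t$ is $2y_{t+1}-y_{t+2}$, and that of $\hat w_t$ is $y_{t+1}\Delta_{t+2}$. For $t=T$, both coefficients have absolute value at most one. At $t=0$, the estimates are exact. Replacing $(\hat r,\hat w)$ by $(r,w)$ therefore costs at most $3\sum_te_t$.

**3. The remainder.** It remains to bound the sum of the second line of (9). We have
$$r_t-r_{t-1}=\operatorname{Tr}\big((W^t-W^{t-1})^\top A(W^t+W^{t-1})\big),$$
and the same identity holds for $w$ with $B$ in place of $A$. By (1) and Cauchy–Schwarz, both differences have absolute value at most
$$\kappa_t=\delta_t(\sqrt{w_t}+\sqrt{w_{t-1}}).$$
In particular, $|\sqrt{w_t}-\sqrt{w_{t-1}}|\le\delta_t$. Also, $\frac12|y_{t+1}^2-y_{t-1}^2|\le|\Delta_{t+1}|+|\Delta_t|$. With $\kappa_{T+1}=\delta_{T+1}=0$, the sum in question is at most
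$$\sum_{t=1}^T\Big[(2\kappa_t+\kappa_{t+1})|\Delta_{t+1}|-\tfrac12w_{t-1}\Delta_{t+1}^2\Big].$$
The bound on the square roots gives
$$2\kappa_t+\kappa_{t+1}\le\sqrt{w_{t-1}}\,(4\delta_t+2\delta_{t+1})+3\delta_t^2+2\delta_{t+1}^2.$$
Completing the square and using $|\Delta_{t+1}|\le2$, we bound the $t$-th summand by
$$\tfrac12(4\delta_t+2\delta_{t+1})^2+6\delta_t^2+4\delta_{t+1}^2\le18\delta_t^2+10\delta_{t+1}^2.$$
These terms add up to at most $28\sum_t\delta_t^2$. ∎

*Proof of Proposition 2.2.* Apply Lemma C.1 to each constraint, with the $y$ that attains its residual at $\widehat X$, and sum over $k$. The left sides add up to $T\operatorname{res}(\widehat X)$.

Since $\sum_{k\ge1}B_k\preceq D$, the terms $\delta_t^2$ add up to at most $M$. The constant part $\operatorname{Tr}B_k$ of $w_t$ contributes at most $\operatorname{Tr}D$ in total, because $\sum_t(y_t^2-y_{t-1}^2)\le1$. Adding $T\langle C,\widehat X\rangle$ and using (3) gives
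$$Tf(\widehat X)\le\sum_t\big(\langle G^t-\gamma D,X^t\rangle-b^\top y^t\big)+28M+\tfrac12\langle D,X^T\rangle+\operatorname{Tr}D+\mathcal E,$$
where $\mathcal E=\sum_t|\langle C,\widehat X^t-X^t\rangle|+3\sum_{t,k}e_{t,k}$.

Apply (5) to the pairs $(A_k,B_k)$ and $(B_k,B_k)$. This gives $\mathbb E\,\mathcal E\le\gamma\sum_t\mathbb E\langle D,X^t\rangle$, which cancels the terms containing $-\gamma D$. By (4),
$$T\,\mathbb Ef(\widehat X)\le\mathbb E\sum_t\big(\langle G^t,Z\rangle-b^\top y^t\big)-\langle D,Z\rangle+R+\operatorname{Tr}D.$$
Finally, $y_k^t\in Y_k$ and the third term of (3) telescopes. Hence
$$\sum_t\big(\langle G^t,Z\rangle-b^\top y^t\big)\le Tf(Z)+\big(\tfrac12+T\gamma\big)\langle D,Z\rangle.$$
Substitute this bound and divide by $T$. ∎

### C.2 Proof for the primal rule

*Proof of Proposition 2.3.* Let $\Psi^t=\sum_p\mu_p\|V_p^t\|_D^2$, so that $\Psi^0=\operatorname{Tr}D$. We bound $\Psi^T$ from above using the iterates, and from below using $Z$.

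**1. Upper bound.** Multiplication by $\eta z_pD^{-1}G^t$ has norm at most $q=2\eta\le\frac13$ with respect to $\|\cdot\|_D$. Subtracting the two updates in (6) gives
$$\|V_p^t-U_p^t\|_D\le q\,\|U_p^t-V_p^{t-1}\|_D.\tag{10}$$
Expanding the squares around $U_p^t$ gives the identity
$$\|V_p^t\|_D^2-\|V_p^{t-1}\|_D^2=-2\eta x_p\operatorname{Tr}\big((U_p^t)^*G^tU_p^t\big)+\|V_p^t-U_p^t\|_D^2-\|U_p^t-V_p^{t-1}\|_D^2.$$
Let $K=\sum_{t,p}\mu_p\|U_p^t-V_p^{t-1}\|_D^2$. Summing the identity with weights $\mu_p$ and using (10), we obtain
$$\Psi^T+\frac{\pi\eta}2\sum_t\langle G^t,X^t\rangle+(1-q^2)K\le\operatorname{Tr}D.$$

Write $U_p^t-U_p^{t-1}=(U_p^t-V_p^{t-1})+(V_p^{t-1}-U_p^{t-1})$. By (10), Minkowski's inequality and $\nu_p\le\frac4\pi\mu_p$, we have $M\le\frac4\pi(1+q)^2K$. Since $\frac{1-q}{1+q}\ge\frac12$,
$$\Psi^T+\frac{\pi\eta}2\sum_t\langle G^t,X^t\rangle+\frac\pi8M\le\operatorname{Tr}D.\tag{11}$$

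Moreover, $\|V_p^T-U_p^T\|_D\le q^2\|V_p^{T-1}\|_D$ and $\|U_p^T\|_D\ge(1-q)\|V_p^{T-1}\|_D$. Hence $\|U_p^T\|_D\le\frac65\|V_p^T\|_D$, and
$$\langle D,X^T\rangle\le\tfrac4\pi\cdot\tfrac{36}{25}\,\Psi^T\le2\Psi^T.\tag{12}$$

**2. The product as a function of the step size.** Let $\widetilde G^t=D^{-1/2}G^tD^{-1/2}$, and define
$$P(z)=P_T(z)\cdots P_1(z),\qquad P_t(z)=I-\eta z\widetilde G^t+(\eta z\widetilde G^t)^2.$$
Then $D^{1/2}V_p^T=P(z_p)D^{1/2}$ and $P'(0)=-\eta\sum_t\widetilde G^t$.

For real $v$ with $|v|\le1$, the matrix $P_t(\mathrm iv)$ is normal. Its eigenvalues have the form $1-\mathrm ia-a^2$ with $a\in[-1,1]$. Their squared modulus is $1-a^2+a^4\le1$. Thus $\|P(\mathrm iv)\|\le1$.

The polynomial $P$ has real coefficients and degree at most $2T$. Therefore $\|P(e^{\mathrm i\varphi})D^{1/2}\|_F^2$ is a polynomial of degree at most $2T$ in $\cos\varphi$. By exactness of the quadrature,
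$$\Psi^T=\frac12\int_{-1}^1\big\|P\big(\sqrt{1-v^2}+\mathrm iv\big)D^{1/2}\big\|_F^2\,dv.\tag{13}$$

**3. Lower bound.** For $Z=0$, the proposition follows from (11) and (12). Otherwise, put $\tau=\langle D,Z\rangle$ and $\rho=D^{1/2}ZD^{1/2}/\tau$, so that $\operatorname{Tr}\rho=1$. Define
$$g(\zeta)=\operatorname{Tr}\Big(\rho^{1-\zeta/2}\,P\big(\tan\tfrac{\pi\zeta}4\big)\,D^{\zeta/2}\Big),$$
where powers of $\rho$ vanish on its kernel.

The function $\tan(\pi\zeta/4)$ has modulus at most one on the strip $0\le\operatorname{Re}\zeta\le1$. It sends $\mathrm iu$ to $\mathrm i\tanh(\pi u/4)$. It sends $1+\mathrm iu$ to $\sqrt{1-v^2}+\mathrm iv$, where $v=\tanh(\pi u/2)$.

Hence $g$ is bounded on the strip, and $g(0)=1$. We have $|g(\mathrm iu)|\le1$, because $\rho^{1-\mathrm iu/2}$ has trace norm one and the other two factors are contractions. On the other boundary line, Cauchy–Schwarz gives
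$$|g(1+\mathrm iu)|\le\big\|P\big(\sqrt{1-v^2}+\mathrm iv\big)D^{1/2}\big\|_F.$$
Lemma B.1 and (13) now yield
$$2g'(0)=-\frac{\pi\eta}{2\tau}\sum_t\langle G^t,Z\rangle-\operatorname{Tr}\rho(\log\rho-\log D)\le\log\Psi^T.$$

Since $\rho\preceq(\|Z\|/\tau)D$, operator monotonicity of the logarithm gives $\operatorname{Tr}\rho(\log\rho-\log D)\le\log(\|Z\|/\tau)$. For singular $\rho$, this follows by continuity. Using $\log x\le x-1$ at $x=\Psi^T/(2\tau)$, we conclude that
$$-\frac{\pi\eta}2\sum_t\langle G^t,Z\rangle\le\tau\log\frac{\|Z\|\Psi^T}{\tau}\le\frac{\Psi^T}2+\tau\log_+\|Z\|-(1-\log2)\tau.\tag{14}$$

**4. Combination.** Add (11) and (14), and multiply by $2/(\pi\eta)=224/\pi$, which lies between 71 and 72. This gives
$$\sum_t\langle G^t,X^t-Z\rangle+28M+35\Psi^T+21\tau\le72\,(\operatorname{Tr}D+\tau\log_+\|Z\|).$$
Together with (12), this implies (4). ∎

### C.3 Proofs for the neural architectures

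**Lemma C.2.** *The estimates (7) are $\gamma$-accurate for $\gamma=9/\sqrt s$.*

*Proof.* By (2), (3) and (6), the matrices $U_p^t$ depend only on $\Omega_1,\dots,\Omega_{t-1}$. Condition on these. For symmetric $A$, let $N_A=\sum_p\nu_p\operatorname{Re}((U_p^t)^*AU_p^t)$, which is real and symmetric.

The estimate $\langle A,\widehat X^t\rangle$ is the average of $\xi^\top N_A\xi$ over the $s$ columns $\xi$ of $\Omega_t$. Each term has mean $\operatorname{Tr}N_A=\langle A,X^t\rangle$ and variance at most $2\|N_A\|_F^2$.

If $\pm A\preceq B$, then $\pm N_A\preceq N_B$. Evaluating this in an eigenbasis of $N_A$ bounds the sum of its absolute eigenvalues by $\operatorname{Tr}N_B$. Hence $\|N_A\|_F\le\langle B,X^t\rangle$. The expected absolute deviation is thus at most $\sqrt{2/s}\,\langle B,X^t\rangle$, and $\sqrt{2/s}\le\gamma/6$. ∎

*Proof of Theorem 2.4.* Since $s\ge324$, we have $\gamma\le\frac12$. Propositions 2.2 and 2.3 and Lemma C.2 give (8) for the solver. With exact estimates and $\gamma=0$, the last term disappears. It remains to implement the solver.

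**Sparse network.** Index node $i$ stores row $i$ of each $V_p^t\Omega_a$, with complex numbers represented as pairs of reals. This takes $O(T^2s)$ coordinates. Two initial layers give $D_{ii}$ to index $i$, and give $\operatorname{Tr}A_k$ and $\operatorname{Tr}B_k$ to constraint $k$. The latter determine $y_k^1$.

For a matrix $V$ with rows $V_i$, equation (3) reads
$$(G^tV)_i=\gamma D_{ii}V_i+\sum_j(\alpha_{ij}V_j+\alpha'_{ij}V_i),$$
where
$$\alpha_{ij}=C_{ij}+\sum_{k\ge1}y_k^tA_{k,ij},\qquad\alpha'_{ij}=\tfrac12\sum_{k\ge1}\big((y_k^t)^2-(y_k^{t-1})^2\big)|A_{k,ij}|.$$
Iteration $t$ takes four layers.

1. Variable $(i,j)$ obtains $\alpha_{ij}$ and $\alpha'_{ij}$ from its constraints. It obtains rows $i$ and $j$ of all $V_p^{t-1}\Omega_a$ from its index nodes.
2. Index $i$ sums over its row edges and obtains row $i$ of all $U_p^t\Omega_a$.
3. Variable $(i,j)$ receives the new rows and computes $\widehat X_{ij}^t$ and $\widehat X_{ii}^t$.
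4. Index $i$ obtains row $i$ of all $V_p^t\Omega_a$. At the same time, constraint $k$ computes $\hat r_k^t$ and $\hat w_k^t=\sum_{i,j}|A_{k,ij}|(\widehat X_{ii}^t+1)$, and then applies (2).

The output $q_i$ lists the real and imaginary parts of row $i$ of $\sqrt{\nu_p/(sT)}\,U_p^t\Omega_t$, for all $t$ and $p$. The Gram matrix of these vectors is $\widehat X$. All constants depend only on $T$ and $s$.

**Pair network.** Pair $(i,j)$ stores entries $(i,j)$ and $(j,i)$ of $U_p^t$ and $V_p^t$, and the running sum of $X_{ij}^t$. One layer computes the product of two stored matrices, as well as its transpose. Multiplying by the all-ones matrix and masking by $\mathbb I_{i=j}$ moves row sums to the diagonal. The same two operations in reverse order spread diagonal entries along rows. Thus $D$, equations (3) and (6), the matrix $X^t$, and the sums needed for (2) each take $O(1)$ layers. The width is $O(T)$. ∎

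*Proof of Proposition 2.5.* Let $N$ be the least power of two with $N\ge T$, and let $\bar d=\operatorname{Tr}D/n$. Put $S^t=-\eta\sum_{a\le t}\widetilde G^a$, so that $\|S^t\|\le N/2$. Define
$$h(x)=(1+x/N)^{N/2},\qquad\phi(x)=\tfrac N{N+1}(1+x/N)^{N+1},\qquad W^t=\sqrt{\bar d}\,D^{-1/2}h(S^t).$$

**Stability.** On $[-N/2,N/2]$, we have $\phi'=h^2$, $0<h'\le h$ and $\phi\ge h^2/3$. On this interval,
$$\phi(a)-\phi(b)-\phi'(b)(a-b)\ge\tfrac12(h(a)-h(b))^2.$$
Indeed, the difference of the two sides vanishes at $a=b$. Its derivative in $a$ is $(h(a)-h(b))(h(a)+h(b)-h'(a))$, which has the sign of $a-b$.

Apply this inequality to all pairs of eigenvalues $a$ of $S^{t-1}$ and $b$ of $S^t$. Weight each pair by the squared inner product of the corresponding unit eigenvectors. Sum over the pairs and over $t$. With $\Psi=\bar d\operatorname{Tr}\phi(S^T)$, this gives
$$\Psi+\eta\sum_t\langle G^t,X^t\rangle+\tfrac12M\le\operatorname{Tr}D.$$
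Also, $\langle D,X^T\rangle\le3\Psi$.

Let $\lambda=\max\{0,\lambda_{\max}(S^T)\}$. If $\lambda>0$, then $\phi(\lambda)\ge\frac23e^{\lambda/2}$, and so
$$\Psi/2\ge2e^{\lambda/2-\log(6n)}\operatorname{Tr}D\ge(\lambda-2\log(6n))\operatorname{Tr}D.$$
The outer inequality is trivial for $\lambda=0$. By (N1),
$$-\eta\sum_t\langle G^t,X^*\rangle\le\lambda\operatorname{Tr}D\le\Psi/2+2\log(6n)\operatorname{Tr}D.$$
Adding the two bounds and dividing by $\eta$ proves (4) for $Z=X^*$, with $R=(113+224\log(6n))\operatorname{Tr}D$. Proposition 2.2 with exact estimates gives the claimed error.

**Implementation.** The network stores a constant number of symmetric matrices. Unordered aggregation can square a symmetric matrix and can form row sums on the diagonal. Two such summations give $\bar d$. Using the diagonal indicator, it can also deliver $X_{ii}+X_{jj}$ and $D_{ii}D_{jj}$ to the pair $(i,j)$. These operations suffice for (2), (3) and the scaling by $D^{-1/2}$ on both sides. Finally, $X^t=\bar d\,D^{-1/2}(I+S^t/N)^ND^{-1/2}$ takes $\log_2N$ squarings. ∎

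### C.4 Proof for the lower bound

*Proof of Theorem 2.6.* Let $\ell=\lfloor1/(64\varepsilon)\rfloor$ and $r=\lfloor\frac13\log_2(\varepsilon n)\rfloor$. Both are at least one.

**The instance.** Take a 3-regular graph of girth at least $2r+2$ with at most $2^{2r+3}$ vertices. Take also the ball of radius $3r+4$ in the infinite 3-regular tree. Replace every edge of both graphs by a path with $\ell$ edges, and call the results $H$ and $F$, respectively. Their disjoint union has
$$n'\le\tfrac32\ell\,2^{2r+3}+3\ell\,2^{3r+4}\le\ell\,2^{3r+6}\le n$$
vertices.

Write $x_v=X_{vv}$ and $x(S)=\sum_{v\in S}x_v$. Let $\theta=1/(4\ell)$ and $\Lambda=n'/(2|H|)$. The instance minimizes $-\theta\sum_vx_v$ subject to

- $x_u-x_v\le0$ and $x_v-x_u\le0$ for every edge $uv$;
- $x_v\le0$ for every leaf $v$ of $F$;
- $x_v\le\Lambda$ for every vertex $v$.

**Mass on the tree is costly.** Let $S$ be a nonempty connected vertex set of $F$ that contains $p$ vertices of degree three. Counting degrees shows that the number of edges leaving $S$, plus the number of leaves of $F$ in $S$, equals $p+2$. The edges inside $S$ lie on at most $2p+1$ of the subdividing paths. Hence $|S|\le(2p+1)\ell+1\le2\ell(p+2)$.

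Apply this to the components of each level set $\{v\in F:x_v>a\}$ and integrate over $a>0$. For $x\ge0$, we obtain
$$x(F)\le2\ell\Big(\sum_{uv\in E(F)}|x_u-x_v|+\sum_{v\text{ leaf}}x_v\Big).$$
Every $X\succeq0$ therefore satisfies
$$\operatorname{res}(X)\ge2\theta\,x(F)+\sum_{v\in H}\max\{0,x_v-\Lambda\}.\tag{15}$$

**Normalization.** By (15),
$$\langle C,X\rangle+\tfrac12\operatorname{res}(X)\ge-\theta\Lambda|H|=-\frac{n'}{8\ell}.$$
The feasible diagonal matrix $X^*$ with entries $\Lambda$ on $H$ and $0$ on $F$ attains this value. So $\mathsf{OPT}=-n'/(8\ell)$, and (N2) holds. Each $D_{vv}$ lies strictly between 4 and 8, and $\operatorname{Tr}X^*=n'/2$. Hence (N1) holds as well.

**Indistinguishable vertices.** Before subdivision, the part of the tree within depth $2r+3$ has $3(2^{2r+3}-1)$ edges. It therefore has more edges and more vertices than the 3-regular graph. So there is an injection $\iota$ from the vertices of $H$ into the subdivision of this part that preserves the distance to the nearest vertex of degree three.

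The girth of $H$ is at least $2r\ell+2$, and no $\iota(v)$ is within distance $r\ell$ of a leaf. Thus the balls of radius $r\ell$ around $v$ and $\iota(v)$ are isomorphic rooted trees. We claim that every network with $L\le r\ell$ layers satisfies
$$\mathbb E\widehat X_{vv}=\mathbb E\widehat X_{\iota(v)\iota(v)}\qquad(v\in H).\tag{16}$$

For a sparse network, the output $q_v$ is a function of the ball of radius $L$ around $v$ and the i.i.d. features in it. So $q_v$ and $q_{\iota(v)}$ have the same law.

For a pair network, consider the labeled bipartite graph of diagonal variables and constraints. Let $c^t$ be its coloring after $t$ rounds of color refinement. Then $c^L(v)=c^L(\iota(v))$. We show by induction that, on this fixed instance and after $t$ layers,

- $h_k$ is a function of $c^t(k)$, and
- $h_{ij}$ is a function of $(\mathbb I_{i=j},c^t(i),c^t(j))$.

This holds initially because $C$ is diagonal. Off-diagonal pairs have no constraint neighbors. The messages between diagonal pairs and constraints are determined by $c^{t+1}$. Finally, the multiset $\{\!\{(h_{uj},h_{iu}):u\in[n']\}\!\}$ is determined by $(\mathbb I_{i=j},c^t(i),c^t(j))$ and the histogram of $c^t$, which is the same for all pairs. This completes the induction.

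The predicted matrix is therefore invariant under exchanging $v$ and $\iota(v)$. So is its projection onto the PSD cone. This proves (16).

**The error.** If some $\mathbb E\widehat X_{vv}$ is infinite, the constraints $x_v\le\Lambda$ make the expected error infinite. Otherwise, (15) gives $f(X)\ge\theta(x(F)-x(H))$ for all $X\succeq0$. By (16) and the injectivity of $\iota$, it follows that $\mathbb Ef(\widehat X)\ge0$. Hence
$$\mathbb E\operatorname{err}(\widehat X)\ge\frac{n'}{8\ell\operatorname{Tr}D}>\frac1{64\ell}\ge\varepsilon.\qquad∎$$

**Remark C.3.** For pair networks, equality constraints suffice. Set $C=0$, turn the edge and leaf constraints into equalities, and replace the bounds $x_v\le\Lambda$ by $\operatorname{Tr}X=n'/2$. The instance is still normalized, and (16) still holds. Thus $f(\widehat X)\ge\theta\operatorname{Tr}\widehat X+|\operatorname{Tr}\widehat X-n'/2|\ge n'/(8\ell)$, while $\mathsf{OPT}=0$.

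### C.5 Proof for max-cut

*Proof of Corollary 2.7.* Let $\deg(i)$ be the weighted degree and $\omega(E)$ the total edge weight. Isolated vertices can be ignored. Encode the relaxation by
$$\langle C,X\rangle=\sum_{\{i,j\}\in E}\omega_{ij}X_{ij},\qquad2\deg(i)X_{ii}=2\deg(i)\quad(i\in[n]).$$
Then $\operatorname{Tr}D=5\omega(E)$, and (N1) holds.

**Upper bound.** Let $X$ be the Gram matrix of vectors $q_i=a_iu_i$, where $a_i\ge0$ and $\|u_i\|=1$. Since $a_ia_j$ lies between $a_i^2$ and $a_j^2$,
$$\langle u_i,u_j\rangle-\langle q_i,q_j\rangle\le|1-a_ia_j|\le|1-a_i^2|+|1-a_j^2|.$$
Summing over the edges gives
$$\mathsf{OPT}\le\sum_{\{i,j\}\in E}\omega_{ij}\langle u_i,u_j\rangle\le\langle C,X\rangle+\tfrac12\operatorname{res}(X).$$
This proves (N2). It also shows that the SDP value of the $u_i$ is within $\frac52\omega(E)\operatorname{err}(X)$ of the optimal SDP value, which is at least $\omega(E)/2$.

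Apply Theorem 2.4 with target error $\varepsilon/5$ and normalize the output vectors. Hyperplane rounding retains, in expectation, more than $0.8785$ of the SDP value of any unit vectors (Goemans and Williamson, 1995). A small constant $\varepsilon$ therefore gives the ratio $0.878$.

**Lower bound.** Take a 6-regular graph from Appendix B, with unit weights. Compare two disjoint copies of it with its bipartite double cover. Both graphs have the same size $n$ and girth $\Omega(\log n)$.

If the depth is at most $c\log n$ for a small enough $c$, the endpoints of every edge see the same tree in both graphs. Hence $\mathbb E\langle u_i,u_j\rangle$ takes one common value on all edges of both. The eigenvalue bound for the first graph forces this value to be at least $-\sqrt5/3$.

The double cover is bipartite, so its optimum is $|E|$. On it, the network achieves at most $\frac12(1+\sqrt5/3)|E|<0.873|E|$ in expectation. The same argument applies to the rounded signs, which are unit vectors in dimension one. ∎
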